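# Targeting Is Necessary: The Minimax Risk of Evaluating Every Policy with One Learned Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study off-policy evaluation with a model of the environment that is learned once, before the target policy is known. We determine the minimax error of this approach for every class of transition regressions, up to a squared logarithm and polynomial factors in the horizon, the number of actions and the importance ratio bound. The error is governed by a convex packing number of the class, and a bagged matching estimator attains it. In $d$-dimensional linear MDPs the exact rate from $n$ trajectories is $n^{-1/2}+n^{-2/(d-1)}$, and constant accuracy requires $e^{\Omega(d)}$ trajectories. By contrast, adjusting one scalar after seeing the policy gives the rate $n^{-1/2}$ in every dimension. The lower bounds hold for every learner, with known rewards, uniform logging and importance ratios at most 4. An exponential separation persists when the learner can query the true environment adaptively.

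## 1. Introduction

*Off-policy evaluation* (OPE) asks for the value of a target policy when the available trajectories were logged under another policy. In practice there is seldom just one target. Candidates keep arriving after the data are collected, and an attractive plan is to learn a simulator of the environment once and run each candidate in it.

Estimators differ in when they look at the target policy. The model-based *direct method* looks only after the model is fitted. Importance sampling (IS) and doubly robust estimators (Jiang & Li, 2016; Thomas & Brunskill, 2016) use the policy to reweight the data. *Targeted learning* (van der Laan & Rubin, 2006) uses it to adjust the fit. Bibaut et al. (2019) brought targeted learning to Markov decision processes (MDPs), with an adjustment of one scalar per time step. They close by stressing that their estimator is a substitution estimator, and that little needs refitting when one scans many policies.

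This suggests a basic question: does anything need refitting? The usual case for targeting, as for decision-aware model learning (Farahmand et al., 2017), is that the initial fit is misspecified or oversmoothed. That argument leaves open whether a better learner would make targeting superfluous. We show that it would not, and we compute the cost of leaving targeting out.

First, we characterize the minimax error of untargeted models for an arbitrary class of transition regressions (Theorem 1). The lower bound allows randomized learners, history-dependent models and unlimited computation. The upper bound comes from a new matching estimator.

Second, we find the exact rate in linear MDPs (Theorem 2). An untargeted model can be $\sqrt n$-consistent if and only if $d\le5$, and its sample complexity is exponential in $d$. If the fitted model must itself be a linear MDP, uniform consistency fails already at $d=2$ (Proposition 1).

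Finally, we show that better data collection does not remove the obstruction. With adaptive access to the environment and horizon $T$, an untargeted model needs $e^{\Omega(\min\{d,T\})}$ queries, while a targeted estimator needs polynomially many (Theorem 3).

## 2. Statistical Formulation of the Problem

### 2.1 Markov Decision Process

An MDP with horizon $T$ has countable state spaces $\mathcal S_t$, a finite action set $\mathcal A$, a fixed initial state $s_1$, and kernels $P_t(dr,ds'\mid s,a)$. Rewards lie in $[0,1]$ and are not discounted. For a function $g(r,s')$, write $P_tg(s,a)=\int g\,dP_t(\cdot\mid s,a)$.

The data $D$ consist of $n$ independent trajectories logged under a known policy $\pi_b$. For a target policy $\pi_e$, let
$$\rho_{1:t}=\prod_{j\le t}\frac{\pi_{e,j}(A_j\mid S_j)}{\pi_{b,j}(A_j\mid S_j)}.$$
We keep the overlap conditions of Bibaut et al. (2019).

**Assumption 1 (Bounded ratios).** $\pi_e$ is absolutely continuous with respect to $\pi_b$, and $\rho_{1:t}\le M$ almost surely for all $t$.

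Prior knowledge about the dynamics enters through known feature maps $\phi_t$ on $\mathcal S_t\times\mathcal A$.

**Definition 1.** Let $\mathcal F$ be any nonempty class of functions from a set $\mathcal X$ to $[-1,1]$, and let $\phi_t$ take values in $\mathcal X$. We call $P$ an *$\mathcal F$-MDP* if, for every $t$, every action $a$ and every measurable $[0,1]$-valued $g$, there are $\mu\in\mathbb R$, $\lambda\in[-1,1]$ and $f\in\mathcal F$ such that
$$P_tg(s,a)=\mu+\lambda f(\phi_t(s,a))\quad\text{for all }s.$$

**Definition 2.** Let $\phi_t$ take values in $\mathbb R^d$. We call $P$ a *$d$-dimensional linear MDP* if every such $P_tg$ is an affine function of $\phi_t(s,a)$.

Appending a constant feature turns Definition 2 into the model of Jin et al. (2020) in dimension $d+1$. We need no norm conditions.

### 2.2 Estimation Target

The estimand is $V^{\pi_e}(P)=E_{P,\pi_e}\sum_tR_t$.

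A *model* $\hat P$ is any sequence of conditional probability laws for $(R_t,S_{t+1})$ given the past, with rewards in $[0,1]$. It need not be Markov, satisfy Definition 1 or 2, or use the true rewards. An *untargeted learner* maps $D$ and an independent random seed to a model, without seeing $\pi_e$. The value of any policy is then estimated by $V^{\pi_e}(\hat P)$.

A *design* consists of everything the learner knows: the horizon, the spaces, $s_1$, $\pi_b$ and the features. Define
$$\mathcal R_n(\mathcal F)=\sup_{\text{designs}}\ \inf_{\hat P}\ \sup_{P,\pi_e}\ E\big|V^{\pi_e}(\hat P)-V^{\pi_e}(P)\big|.$$
Here designs have horizon at most $T$ and at most $\bar A$ actions, $P$ ranges over $\mathcal F$-MDPs, and $\pi_e$ satisfies Assumption 1. Define $\mathcal R_n^{\rm lin}(d)$ in the same way for linear MDPs. In both definitions we take $T\ge3$, $\bar A\ge4$ and $M\ge4$.

The supremum over policies is *outside* the expectation. The model only has to be accurate for each policy fixed independently of the data.

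## 3. Existing Approaches

### 3.1 Targeted estimators

Under Assumption 1, $\sum_t\rho_{1:t}R_t$ has mean $V^{\pi_e}(P)$ and second moment at most $MT^2$. Its sample mean, clipped to $[0,T]$, therefore has expected error at most
$$T\sqrt{M/n}.\tag{1}$$

A substitution estimator can do as well once it sees $\pi_e$. Take any model with mean rewards in $(0,1)$ and add a common scalar to their logits. As the scalar runs over $[-\infty,\infty]$, the value of $\pi_e$ sweeps $[0,T]$, so it can be matched to the clipped IS estimate. The estimator of Bibaut et al. (2019) uses a finer logistic adjustment, which also benefits from a good initial fit. The bound (1) is our benchmark.

### 3.2 Untargeted estimators

Undersmoothing (van der Laan et al., 2023) and kernel debiasing (Cho et al., 2024) aim at one fit that serves many parameters. They succeed under regularity conditions on the model and the parameters.

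In linear MDPs, least-squares evaluation has a $\sqrt n$ rate and amounts to plugging in an estimated operator (Duan & Wang, 2020). That operator is generally signed, so it defines a pseudo-MDP (Yao et al., 2014) that cannot be simulated. Cui & Yang (2020) obtain a valid, sample-efficient model when the features lie in the convex hull of a few anchor points. They show that their particular estimator can have negative entries otherwise. Our results show that, without such an assumption, no untargeted learner can restore nonnegativity at polynomial cost.

The closest impossibility results come from statistics. Robins & Ritov (1997) show that methods which ignore known sampling probabilities fail to be uniformly consistent. In the white noise model, Bickel & Ritov (2003) show that a globally rate-optimal estimator cannot be plugged into all linear functionals at rate $\sqrt n$. Ritov et al. (2014) prove a related failure for Bayes estimators. We impose none of these side conditions on the learner. In reinforcement learning, Sun et al. (2019) prove an exponential separation in the opposite direction, in favor of model-based exploration.

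## 4. Bagged Convex Matching for MDPs

### 4.1 High level description

Before seeing the target policy, the learner does not know which aspects of a next state will matter. A safe course is to replay logged transitions: at a pair $x=(s,a)$, emit the outcome logged at $X_j$ with probability $w_j(x)$. This is an averager in the sense of Gordon (1995). It replaces a regression value $f(x)$ by $\sum_jw_j(x)f(X_j)$, so it has trouble at points that are far from being mixtures of the others. The next definition counts those points.

**Definition 3 (Convex packing number).** Points $x_1,\dots,x_N$ are *$\epsilon$-extreme* for a class $\mathcal F$ if there is a finitely supported distribution $\Pi$ on $\mathcal F$ such that
$$E_{f\sim\Pi}\Big|f(x_i)-\sum_{j\ne i}w_jf(x_j)\Big|\ge\epsilon$$
for every $i$ and every probability vector $(w_j)_{j\ne i}$. A single point is always $\epsilon$-extreme. Let $N_{\mathcal F}(\epsilon)$ be the supremum of such $N$, and set
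$$\kappa_n=\sup_{0<\epsilon\le1}\ \epsilon\,\min\{1,\,N_{\mathcal F}(\epsilon)/n\}.$$

This is a relative of the convexified packing of Artstein et al. (2004).

Low bias is not enough, because the variance is large if a few transitions are replayed too often. We therefore cap the use of each transition in a leave-one-out problem. Averaging over half-samples then transfers the cap from the sample to the population.

The leave-one-out device goes back to Haussler et al. (1994), and the averaging is a form of bagging (Breiman, 1996). Unlike analyses of nearest-neighbor matching (Abadie & Imbens, 2006; Viel et al., 2025), ours needs no condition on densities or supports.

### 4.2 Formal presentation of the algorithm

Let $\mathcal H_t$ be the known class of all $[0,1]$-valued functions on $\mathcal S_t\times\mathcal A$ of the form allowed by Definition 1, or by Definition 2 in the linear case.

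For $K\ge2$, let $\mathcal W$ be the set of nonnegative $K\times K$ matrices with zero diagonal, row sums 1 and column sums at most 5. Given pairs $x_1,\dots,x_K$, consider the convex program
$$\min_{W\in\mathcal W}\ \sup_{h\in\mathcal H_t}\ \frac1K\sum_i\Big|h(x_i)-\sum_jW_{ij}h(x_j)\Big|.\tag{2}$$
We take the minimizer of least Frobenius norm. It is unique, so permuting the points permutes its rows and columns accordingly.

**Algorithm 1 (Bagged convex matching).** Set $K=\lfloor n/(2T)\rfloor+1$ and $\ell=K-1$. Form $T$ disjoint folds of $2\ell$ trajectories. For each $t$:

1. Let $(X_j,O_j)_{j\le2\ell}$ be the step-$t$ transitions in fold $t$. Here $X_j$ is a state-action pair and $O_j$ is the resulting reward and next state.
2. For a pair $x$ and a subset $J\subset[2\ell]$ of size $\ell$, solve (2) on the points $x,(X_j)_{j\in J}$. Let $w^J(x)$ be the row of $x$, extended by zero outside $J$.
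3. Let $w(x)$ be the average of $w^J(x)$ over all $J$, and set $\hat P_t(\cdot\mid x)=\sum_jw_j(x)\delta_{O_j}$.

The output is a Markov model. The algorithm uses neither $\pi_b$ nor $M$.

### 4.3 Guarantees and optimality

Throughout, $c_0$ and $C_0$ denote positive absolute constants.

**Theorem 1.** *For every class $\mathcal F$ and every $n\ge2T$,*
$$c_0\big(n^{-1/2}+\kappa_n\big)\ \le\ \mathcal R_n(\mathcal F)\ \le\ C_0M\bar AT^3\big(n^{-1/2}+\kappa_n\log^2(e/\kappa_n)\big).$$
*Algorithm 1 attains the upper bound.*

Compared with (1), the term $\kappa_n$ is the cost of not targeting. In particular, a uniformly consistent untargeted learner exists if and only if $N_{\mathcal F}(\epsilon)$ is finite for all $\epsilon>0$.

This condition fails in the fully nonparametric model of Bibaut et al. (2019), since independent random signs make any finite set 1-extreme. Even small classes can be expensive. For the $d$ coordinate functions on $\{\pm1\}^d$, nearly orthogonal points are $\frac12$-extreme, so $\kappa_n\ge\frac12$ until $n$ is exponential in $d$.

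## 5. Linear MDPs

### 5.1 Logged data

**Theorem 2.** *For $d\ge4$ and $n\ge2T$,*
$$c_0\Big(n^{-1/2}+\frac1d\,n^{-2/(d-1)}\Big)\ \le\ \mathcal R^{\rm lin}_n(d)\ \le\ C_0MT^3\Big(n^{-1/2}+\sqrt d\,n^{-2/(d-1)}\Big).$$
*Moreover, $\mathcal R_n^{\rm lin}(d)\ge1/128$ whenever $n\le e^{d/16}/20$.*

For $d\le3$, padding the features with zeros gives the rate $n^{-1/2}$. The parametric rate is thus attainable exactly when $d\le5$.

The exponential lower bound uses three steps, four actions, $O(n^2)$ states and $M=4$. On the same instances, the targeted estimator (1) has error at most $6/\sqrt n$.

Algorithm 1 generally returns a model that is not a linear MDP. This is unavoidable.

**Proposition 1.** *For every $n$ there is a design with $d=2$, three steps and four actions with the following property. If an untargeted learner always returns a linear MDP for the given features, then its absolute bias is at least $1/5$ for some linear MDP and some policy with $\rho_{1:t}\le4$.*

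Apart from the terms $n^{-1/2}$, all our lower bounds are bounds on the bias. They therefore apply to posterior means, since a posterior draw is an untargeted learner with the same bias. The prior may depend on $n$ and $\pi_b$. Proposition 1 covers maximum likelihood over the linear model and every prior supported on it.

### 5.2 Adaptive access to the environment

Now let the learner make $n$ adaptive queries $(t,s,a)$, each answered by a fresh draw from $P_t(\cdot\mid s,a)$. This includes online exploration. There is no logging policy, and Assumption 1 is dropped.

**Theorem 3.**

*(a) Suppose $n\le\min\{2^{T-4},\,e^{d/128}/3\}$. There is a design with finite state spaces, four actions and horizon $T$ on which every untargeted learner has absolute bias at least $1/4$, for some $d$-dimensional linear MDP and some policy. The true rewards are known and sum to at most 1.*

*(b) In any $d$-dimensional linear MDP with finite state spaces, $T(d+1)r$ queries chosen without seeing $\pi_e$ suffice for a targeted estimator with expected error at most $(d+1)T^2/\sqrt r$, for every $\pi_e$.*

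Part (b) is standard and is included for comparison. The horizon has to appear in part (a), because the trajectory trees of Kearns et al. (1999) give an untargeted model at a cost exponential in $T$ and independent of $d$.

## 6. Conclusion

We determined how accurately one learned model can evaluate a policy that is named afterwards. Even with correctly specified linear dynamics, no estimator can be at once a valid model, independent of the target policy, and uniformly $\sqrt n$-consistent when $d\ge6$. A scalar targeting step reduces the sample complexity from exponential in $d$ to independent of $d$.

These are minimax statements, and the hard state spaces grow with $n$. They also require a rich set of possible policies. If the target is known to lie in a list of $L$ policies, fitting a model to their IS estimates in maximum norm gives error $O(MT\sqrt{\log(2L)/n})$. We have not closed the logarithmic gap in Theorem 1 or optimized the dependence on $T$, $\bar A$ and $M$. We make no claim of computational efficiency for Algorithm 1.

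## A. Appendix organization

Section B proves a general upper bound for Algorithm 1, and Section C proves a general lower bound for logged data. Section D deduces Theorems 1 and 2 and Proposition 1. Section E proves Theorem 3. From here on, $D$ includes the learner's seed.

## B. Theoretical analysis of bagged convex matching

Let $\bar N$ be a nonincreasing function that bounds every $N_{\mathcal H_t}$ on $(0,1]$. For $\epsilon>0$, define
$$\gamma(\epsilon)=2\epsilon+\frac1K+\frac1K\sum_{r\ge0:\ 2^r\epsilon<1}\ \int_{2^r\epsilon}^1\bar N(s)\,ds.$$

**Proposition 2.** *Suppose $P_tg\in\mathcal H_t$ for all $t$ and all $[0,1]$-valued $g$. Under Assumption 1, for every $\epsilon>0$, Algorithm 1 satisfies*
$$E|V^{\pi_e}(\hat P)-V^{\pi_e}(P)|\le MT^2\big(2K^{-1/2}+\gamma(\epsilon)\big).$$

*Proof sketch.* Duality replaces the worst function in (2) by a prior and the column constraints by prices. Matching each point to points that are not much more expensive bounds the value of (2). Exchangeability converts this value into a bound on the bias, and converts the column constraints into a bound on the variance.

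**Lemma 1 (Matching cost).** *For any $K$ points, the value of (2) is at most $\gamma(\epsilon)$.*

**Lemma 2 (Bagged weights).** *Let $X_1,\dots,X_{2\ell}$ be i.i.d. from any law $\nu$. For every fixed $h\in\mathcal H_t$,*
$$E\int\Big|h(x)-\sum_jw_j(x)h(X_j)\Big|\,d\nu(x)\le\gamma(\epsilon),\qquad E\sum_j\Big(\int w_j\,d\nu\Big)^2\le\frac{10}K.$$

**Proof of Proposition 2.** Let $\hat V_t$ be the value function of $\pi_e$ in $\hat P$, with $\hat V_{T+1}=0$. Put $g_t(r,s')=(r+\hat V_{t+1}(s'))/T$. This function takes values in $[0,1]$ and depends only on the folds after $t$.

Let $\nu_t$ and $\nu_t^e$ be the true laws of $(S_t,A_t)$ under $\pi_b$ and $\pi_e$. Assumption 1 gives $\nu_t^e\le M\nu_t$. We have
$$T\int\hat P_tg_t\,d\nu_t^e=E_{P,\pi_e}\hat V_t(S_t),\qquad T\int P_tg_t\,d\nu^e_t=E_{P,\pi_e}[R_t+\hat V_{t+1}(S_{t+1})].$$
Summing the differences over $t$ yields
$$V^{\pi_e}(\hat P)-V^{\pi_e}(P)=T\sum_t\int(\hat P_tg_t-P_tg_t)\,d\nu_t^e.$$

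Fix $t$ and condition on the later folds, so that $h=P_tg_t$ is a fixed element of $\mathcal H_t$. The $t$-th integral equals
$$\sum_j\Big(\int w_j\,d\nu_t^e\Big)\big(g_t(O_j)-h(X_j)\big)+\int\Big(\sum_jw_j(x)h(X_j)-h(x)\Big)d\nu^e_t(x).$$
Given the $X_j$, the weights are fixed, and the residuals $g_t(O_j)-h(X_j)$ are independent and centered with variance at most $1/4$. By Lemma 2, the first term has expected absolute value at most $\frac M2\sqrt{10/K}\le2M/\sqrt K$. The second has expected absolute value at most $M\gamma(\epsilon)$. Summing over $t$ finishes the proof. ∎

### B.1 Proof of Lemma 1

We use the minimax theorem of Fan (1953) in the following form. Suppose a function is convex and continuous in a variable ranging over a compact convex set, and concave in a variable ranging over a convex set. Then the minimum over the first variable and the supremum over the second commute.

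Let $\mathcal W_0$ be $\mathcal W$ without the column constraints. Then $K$ times the value of (2) equals
$$\min_{W\in\mathcal W_0}\ \sup_{\Pi,\ p\ge0}\ \bigg\{\sum_i\Big[E_{h\sim\Pi}\Big|h(x_i)-\sum_jW_{ij}h(x_j)\Big|+\sum_jW_{ij}p_j\Big]-5\sum_jp_j\bigg\},$$
where $\Pi$ is finitely supported on $\mathcal H_t$ and $p\in\mathbb R^K$ is a vector of prices. Exchange the minimum and the supremum, and fix $\Pi$ and $p$. We choose the rows of $W$ separately, calling the square bracket the cost of row $i$.

Let $i_0$ be an index of smallest price. Any choice of row $i_0$ costs at most $1+\sum_jp_j$.

For $i\ne i_0$, let $u_i$ be the smallest number of the form $2^r\epsilon$, $r\ge0$, that is at least $p_i$. Then $u_i\le2p_i+\epsilon$. Let $e_i\le1$ be the $L^1(\Pi)$ distance from $h(x_i)$ to the convex hull of
$$\{h(x_j):j\ne i,\ p_j\le u_i\}.$$
This set is nonempty because $j=i_0$ qualifies. Using the nearest convex combination, row $i$ costs at most
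$$e_i+u_i\le 2u_i+(e_i-u_i)_+\le4p_i+2\epsilon+(e_i-u_i)_+.$$

For fixed $u$ and $s$, the points with $u_i=u$ and $e_i\ge s$ are $s$-extreme, so there are at most $\bar N(s)$ of them. Hence, for $u<1$,
$$\sum_{i:u_i=u}(e_i-u)_+\le\int_u^1\bar N(s)\,ds,$$
and for $u\ge1$ the sum is zero. The total cost is therefore at most $5\sum_jp_j+K\gamma(\epsilon)$. ∎

### B.2 Proof of Lemma 2

Let $X_0\sim\nu$ be independent of the sample. Fix $J$, and let $W$ solve (2) on $(X_i)_{i\in J\cup\{0\}}$. By exchangeability and equivariance, all $K$ rows have the same expected error for $h$. By Lemma 1, this error is at most $\gamma(\epsilon)$. Averaging over $J$ and using the triangle inequality gives the first claim.

For the second claim, put $\bar w^J=\int w^J\,d\nu$. Take another subset $J'$ of size $\ell$ and an index $j\in J\cap J'$. Given $(X_i)_{i\in J'}$, the points indexed by $I=(J\setminus J')\cup\{0\}$ are i.i.d. The entries $W_{ij}$, $i\in I$, thus have equal conditional means. They sum to at most 5, so
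$$E\big[\bar w^J_j\mid (X_i)_{i\in J'}\big]=E\big[W_{0j}\mid (X_i)_{i\in J'}\big]\le\frac5{|J\setminus J'|+1}.$$
The vector $\bar w^{J'}$ is a probability vector on $J'$ determined by the conditioning variables. It follows that
$$E\langle\bar w^J,\bar w^{J'}\rangle\le\frac5{|J\setminus J'|+1}.$$
Averaging over $J$ and $J'$ and using Vandermonde's identity,
$$E\Big\|\int w\,d\nu\Big\|^2\le\frac5{\binom{2\ell}\ell}\sum_{r=0}^\ell\frac{\binom\ell r\binom\ell{\ell-r}}{r+1}=\frac{5\binom{2\ell+1}{\ell+1}}{(\ell+1)\binom{2\ell}\ell}=\frac{5(2\ell+1)}{(\ell+1)^2}\le\frac{10}K.\qquad∎$$

## C. Lower bound for logged data

We hide a latent bit behind state labels that almost never repeat. This device is familiar from lower bounds with rich observations (Sekhari et al., 2021; Foster et al., 2022). Here the target policy can decode the bit and the learner cannot.

**The environment.** Fix integers $m\ge0$ and $\Lambda\ge1$, and let $\mathcal V=\{0,\dots,m\}\times\{0,1\}$. The *secret* has three independent parts:

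- a finitely supported random vector $\omega=(F_v,G_v)_{v\in\mathcal V}$, with entries in $[-1,1]$ and $EG_v=0$;
- independent uniform signs $\chi_1,\dots,\chi_\Lambda$;
- independent weights $q_1,\dots,q_m$, uniform on $\{1,3\}$.

Set $q_0=\max\{9n-m,0\}$ and $\bar q=\sum_{c=0}^mq_c$, so that $\bar q\ge9n$. Actions are pairs $(k,b)\in\{0,1\}\times\{\pm1\}$, and $\pi_b$ is uniform. There are three steps.

1. Every action leads from $s_1$ to *cell* $c\in\{0,\dots,m\}$ with probability $q_c/\bar q$. The reward is 0.
2. Action $(k,b)$ leads from $c$ to $(y,z)\in[\Lambda]\times\{\pm1\}$ with probability $(1+z\chi_ybF_{c,k})/(2\Lambda)$. The reward is 0.
3. Action $(k',b')$ earns $(1+b')/2$, and the episode ends.

For $[0,1]$-valued $g$, the function $P_1g$ is constant, and $P_3g$ is an affine function of $b'$ alone. Also
$$P_2g(c,(k,b))=\mu_g+\beta_g\,bF_{c,k}\qquad\text{with }|\beta_g|\le\tfrac12.\tag{3}$$

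**The policies.** Let $\tau_c\in[0,1]$ be functions of $q$. The policies $\pi^+$ and $\pi^-$ are uniform at step 1, and
$$\pi_2^\pm(k,b\mid c)=\tfrac14(1\pm\tau_cbG_{c,k}),\qquad\pi_3^\pm(k',b'\mid y,z)=\tfrac14(1+b'z\chi_y).$$
Both satisfy Assumption 1 with $M=4$. Their values differ by
$$\Gamma:=V^{\pi^+}(P)-V^{\pi^-}(P)=\sum_c\frac{q_c}{\bar q}\,\tau_c\cdot\frac12\sum_kG_{c,k}F_{c,k}.\tag{4}$$

Let $\hat\Gamma$ be the same difference in the learned model. Unless stated otherwise, expectations below include the secret. If $E\Gamma-E\hat\Gamma\ge2\delta$, then for some fixed secret, one of the two policies is evaluated with absolute bias at least $\delta$.

**Proposition 3.** *Suppose $m\ge1$ and that, for some $0<\Delta\le\alpha$,*
$$E[G_vF_v]=\alpha,\qquad|E[G_vF_{v'}]|\le\alpha-\Delta\quad\text{for all }v\ne v'.\tag{5}$$
*Let $\delta=\frac\Delta{64}\min\{1,\frac m{9n}\}$ and $\Lambda\ge n^2/\delta$. Then, for a suitable choice of $\tau$, every untargeted learner has absolute bias at least $\delta$ for some secret and one of the policies $\pi^\pm$.*

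*Proof sketch.* To reproduce the correlation $\alpha$ at $(c,k)$, the model must replay a label logged at $(c,k)$. It cannot make up a shortfall by inflating rewards, because the true rewards already span $[0,1]$. It could steer toward cells where both values of $k$ were logged. Such cells tend to have $q_c=3$, and we choose $\tau$ to penalize them.

Write $c_i$, $(k_i,b_i)$ and $(y_i,z_i)$ for the cell, second action and third state of trajectory $i$, and put $v_i=(c_i,k_i)$. Let $\mathcal E$ be the event that the labels $y_i$ are distinct. They are i.i.d. uniform, so $\Pr(\mathcal E^c)\le n^2/(2\Lambda)$. Let $\hat E$ denote expectation over one trajectory of the learned model under uniform actions.

**Lemma 3 (What a model can reproduce).** *On $\mathcal E$, set $C(v,y)=|E[G_vF_{v_i}]|$ if $y=y_i$, and $C(v,y)=0$ if $y$ was not logged. The expectation is under the prior, with $v_i$ held fixed. With $\bar\tau_c=E[\tau_c\mid D]$,*
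$$E[\hat\Gamma\mid D]\le\hat E\big[\bar\tau_c\,C((c,k),y)\big].$$

**Lemma 4 (Repeated cells are heavy).** *If a cell $c\ge1$ occurs at least twice in $D$, then $\Pr(q_c=3\mid D)\ge7/8$.*

**Proof of Proposition 3.** Let $\eta=\Delta/(2\alpha)$ and $\tau_0=1-7\eta/8$. For $c\ge1$, let $\tau_c=1-\eta\mathbf 1\{q_c=3\}$.

*Step 1: the learned contrast.* Work on $\mathcal E$. Under $\hat E$, the bit $k$ is uniform given $c$, and $C\le\alpha$ always. We bound $\hat E[\bar\tau_cC\mid c]$ in two cases.

- If $c=0$, or if $c$ occurs at least twice in $D$, then $\bar\tau_c\le\tau_0$ by definition or by Lemma 4. The bound is $\alpha\tau_0$.
- Otherwise, one of $(c,0)$ and $(c,1)$ was not logged. By (5), the bound is $\alpha-\Delta/2=\alpha(1-\eta)\le\alpha\tau_0$.

Since $\hat\Gamma\le3$ always, Lemma 3 gives
$$E\hat\Gamma\le\alpha\tau_0+\frac{3n^2}{2\Lambda}\le\alpha\tau_0+2\delta.$$

*Step 2: the true contrast.* Let $B$ be the number of cells $c\ge1$ with $q_c=3$, and let $Z=\max\{9n,m\}$. Then $\bar q=Z+2B$ and $EB=m/2$. By (4),
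$$E\Gamma-\alpha\tau_0=\alpha\eta\,E\,\frac{\frac78(m-B)-\frac38B}{Z+2B}=\frac\Delta{16}\,E\,\frac{7m-10B}{Z+2B}.$$
The last fraction equals $-5+(7m+5Z)/(Z+2B)$, which is convex in $B$. By Jensen's inequality, its mean is at least $2m/(Z+m)\ge m/Z$. Hence $E\Gamma\ge\alpha\tau_0+4\delta$, and $E\Gamma-E\hat\Gamma\ge2\delta$. ∎

### C.1 Proof of Lemma 3

As a function of the secret, the likelihood is proportional to
$$\prod_i\frac{q_{c_i}}{\bar q}\cdot\prod_i\big(1+z_i\chi_{y_i}b_iF_{v_i}\big).\tag{6}$$
So $q$ is independent of $(\omega,\chi)$ given $D$.

On $\mathcal E$, the second product averages to 1 over $\chi$. Therefore $\omega$ keeps its prior law, and
$$E[\chi_{y_i}\mid\omega,D]=z_ib_iF_{v_i}.$$
The signs of unlogged labels remain uniform given $\omega$ and $D$. It follows that $E[G_v\mid D]=0$ and $|E[G_v\chi_y\mid D]|=C(v,y)$.

Importance sampling inside the learned model, which is valid even if the model depends on the history, gives
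$$\hat\Gamma=2\hat E\Big[\tau_c\,b\,G_{c,k}\big(R_2+(1+b'z\chi_y)R_3\big)\Big].$$
The model is a function of $D$, so we may take the posterior mean inside $\hat E$:
$$E[\hat\Gamma\mid D]=\hat E\Big[\bar\tau_c\,b\,z\,E[G_{c,k}\chi_y\mid D]\cdot2b'R_3\Big].$$
Given the model's history up to $(y,z)$, the sign $b'$ is uniform. The conditional mean of $2b'R_3$ is then a difference of two numbers in $[0,1]$, so it has absolute value at most 1. ∎

### C.2 Proof of Lemma 4

Condition also on the other weights, and let $q'\ge9n$ be the value of $\bar q$ when $q_c=1$. By (6), the odds of $q_c=3$ against $q_c=1$ are at least
$$3^2\Big(\frac{q'}{q'+2}\Big)^n\ge9\Big(1-\frac2{9n}\Big)^n\ge7.\qquad∎$$

## D. Minimax rates

In every class, a one-step MDP with a Bernoulli reward of unknown mean gives the classical lower bound $c_0n^{-1/2}$. We only need to prove the remaining terms.

### D.1 Proof of Theorem 1

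*Upper bound.* Take an $\epsilon$-extreme family for $\mathcal H_t$, and keep the pairs with a given action. The constants $\mu$ cancel in Definition 3 and $|\lambda|\le1$, so the features of these pairs are $\epsilon$-extreme for $\mathcal F$. We may therefore take $\bar N=\bar AN_{\mathcal F}$.

For $\kappa_n<s\le1$, the definition of $\kappa_n$ forces $N_{\mathcal F}(s)\le n\kappa_n/s$. Since $K\ge n/(2T)$,
$$\gamma(\kappa_n)\le2\kappa_n+\frac{2T}n+2T\bar A\,\kappa_n\big(1+\log_2(1/\kappa_n)\big)\log(1/\kappa_n).$$
Now apply Proposition 2.

*Lower bound.* Fix $\epsilon\in(0,1]$ and an $\epsilon$-extreme family of finite size $N$, with prior $\Pi$. If $N\le3$, then $\epsilon N/n\le3n^{-1/2}$ and there is nothing to prove. Otherwise let $m=\lfloor N/2\rfloor-1\ge N/5$, and index $2m+2$ of the points as $(x_v)_{v\in\mathcal V}$.

Let $f\sim\Pi$. By separation in the finite-dimensional space $L^1(\Pi)$, there are functions $G_v^0$ of $f$, with $|G^0_v|\le1$, such that
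$$a_v:=E[G_v^0f(x_v)]\ge\epsilon+E[G_v^0f(x_{v'})]\quad\text{for all }v'\ne v.$$
With independent uniform signs $\zeta$ and $\xi$, put
$$F_v=\frac{\zeta f(x_v)+\xi}2,\qquad G_v=\frac{\zeta G_v^0+(2-a_v)\xi}4.$$
These lie in $[-1,1]$, and $EG_v=0$. Moreover,
$$E[G_vF_{v'}]=\frac{2+E[G_v^0f(x_{v'})]-a_v}8.$$
This equals $1/4$ if $v'=v$, and lies in $[0,\,1/4-\epsilon/8]$ otherwise. So (5) holds with $\alpha=1/4$ and $\Delta=\epsilon/8$.

Take $\phi_2(c,(k,b))=x_{c,k}$ and arbitrary features at the other steps. By (3), every secret gives an $\mathcal F$-MDP. Proposition 3 yields
$$\mathcal R_n(\mathcal F)\ge\frac\epsilon{512}\min\Big\{1,\frac N{45n}\Big\}.$$
Take the supremum over $N$ and $\epsilon$. ∎

### D.2 Proof of Theorem 2

The next lemma uses the projection argument of Dudley (1974).

**Lemma 5.** *In the linear case with $d\ge4$, we have $N_{\mathcal H_t}(\epsilon)\le(32\sqrt d/\epsilon)^{(d-1)/2}$ for all $\epsilon\in(0,1]$.*

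*Proof.* Let $x_1,\dots,x_N$ be the features of an $\epsilon$-extreme family with $N\ge2$, translated so that $x_1=0$. The linear part of each $h\in\mathcal H_t$ is then bounded by 1 on $\mathrm{conv}(\pm x_i)$.

John's theorem (1948) states that a symmetric convex body in $\mathbb R^r$ has a linear image lying between the centered balls of radii $r^{-1/2}$ and 1. Apply it to $\mathrm{conv}(\pm x_i)$ in its span. We may then assume that $\|x_i\|\le1$ and that each $h$ is $\sqrt d$-Lipschitz on the span.

Consequently, each $x_i$ is at Euclidean distance at least $\delta=\epsilon/\sqrt d$ from the convex hull of the others. Choose unit vectors $u_i$ with $\langle u_i,x_i-x_j\rangle\ge\delta$ for all $j\ne i$. Choose $t_i\ge1$ so that $y_i=x_i+t_iu_i$ has norm 2. Then
$$\langle y_i-y_j,\,x_i-x_j\rangle\ge\|x_i-x_j\|^2+2\delta\ge2\sqrt{2\delta}\,\|x_i-x_j\|,$$
so $\|y_i-y_j\|\ge2\sqrt{2\delta}$.

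The open balls in $\mathbb R^d$ of radius $\varrho=\sqrt{\delta/2}<1$ around the unit vectors $y_i/2$ are therefore disjoint. They lie in the shell with radii $1\pm\varrho$. Comparing volumes,
$$N\le\frac{(1+\varrho)^d-(1-\varrho)^d}{\varrho^d}\le2d\Big(\frac2\varrho\Big)^{d-1}=2d\Big(\frac8\delta\Big)^{(d-1)/2}.$$
Finally, $2d\le4^{(d-1)/2}$ for $d\ge4$. ∎

*Upper bound.* Take $\epsilon=32\sqrt d\,K^{-2/(d-1)}$, and let $\bar N$ be the bound of Lemma 5. For $s\ge\epsilon$,
$$\bar N(s)=K(\epsilon/s)^{(d-1)/2}\le K(\epsilon/s)^{3/2}.$$
Hence $\gamma(\epsilon)\le2\epsilon+1/K+2\epsilon\sum_{r\ge0}2^{-r/2}\le9\epsilon+1/K$. Apply Proposition 2 and use $K\ge n/(2T)$.

*Lower bounds.* Take $m=9n$, so that $|\mathcal V|\le20n$. Given vectors $x_v\in[-1,1]^d$, set $F_v=G_v=\xi x_v(J)$, where $\xi$ is a uniform sign and $J$ is an independent uniform coordinate. Then
$$E[G_vF_{v'}]=\langle x_v,x_{v'}\rangle/d.$$
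Use the features $\phi_1=0$, $\phi_2=bx_{c,k}$ and $\phi_3=b'e_1$, where $e_1$ is the first basis vector. By (3), every secret gives a linear MDP. We make two choices of the vectors.

First, we choose them on the unit sphere. Let $\epsilon=\frac12(20n)^{-2/(d-1)}$ and $\theta=\arccos(1-\epsilon)$. For a unit vector $x$ and $U$ uniform on the sphere,
$$\Pr(|\langle x,U\rangle|>1-\epsilon)=\frac{\int_0^\theta\sin^{d-2}u\,du}{\int_0^{\pi/2}\sin^{d-2}u\,du}\le\sin^{d-1}\theta\le(2\epsilon)^{(d-1)/2}=\frac1{20n}.$$
The first inequality follows from the substitution $\sin u=\sin\theta\sin u'$, for which $du\le\sin\theta\,du'$. We can thus pick $20n$ unit vectors greedily, with pairwise absolute inner products at most $1-\epsilon$. Then (5) holds with $\alpha=1/d$ and $\Delta=\epsilon/d$. Proposition 3 gives bias at least $(20n)^{-2/(d-1)}/(128d)$.

Second, suppose $20n\le e^{d/16}$. We use nearly orthogonal features, as do Du et al. (2020). By Hoeffding's inequality, two independent uniform vectors in $\{\pm1\}^d$ have absolute inner product above $d/2$ with probability at most $2e^{-d/8}$. A union bound gives $20n$ vectors with no such pair. Then (5) holds with $\alpha=1$ and $\Delta=1/2$, and the bias is at least $1/128$. ∎

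### D.3 Proof of Proposition 1

Use the construction of Section C with $m=0$, $\tau_0=1$ and $\Lambda=15n^2$. Let $F_{0,0}$ and $F_{0,1}$ be independent uniform signs, and let $G_v=F_v$. The features are $\phi_1=0$, $\phi_2=be_{k+1}\in\mathbb R^2$ and $\phi_3=b'e_1$. Every secret gives a linear MDP, and $\Gamma=1$.

In any linear MDP with these features, averaging the step-2 kernel over $b$ gives the same law for both values of $k$. So $y$ and $k$ are independent under $\hat E$.

On $\mathcal E$, the quantity $C((0,k),y)$ is 1 if $y$ was logged with that value of $k$, and 0 otherwise. Lemma 3 therefore gives $E[\hat\Gamma\mid D]\le1/2$ on $\mathcal E$. Hence $E\hat\Gamma\le1/2+3n^2/(2\Lambda)=3/5$, and some absolute bias is at least $1/5$. ∎

## E. Proof of Theorem 3

### E.1 Untargeted learners

*Proof sketch.* The target policy carries a hidden bit through all $T$ steps. The learned model preserves that bit reliably only along paths made entirely of queried transitions. Such paths cover at most $n$ of the $2^{T-1}$ equally likely branches.

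*Step 1: construction.* Let $\Lambda=4n^2$, so that $2\Lambda\le e^{d/64}$. Hoeffding's inequality and a union bound give vectors $x_{c,k}\in\{\pm1\}^d$, for $c\in[\Lambda]$ and $k\in\{0,1\}$, with pairwise absolute inner products at most $d/4$.

States are pairs $(c,z)\in[\Lambda]\times\{\pm1\}$, with $s_1=(1,1)$. Actions are pairs $(k,b)$ as before. For each $t<T$, the secret has an independent block made of a uniform coordinate $J_t$, a uniform sign $\xi_t$ and uniform signs $(\chi_{t+1,c})_{c}$, all independent. Put
$$F_t(c,k)=\xi_tx_{c,k}(J_t),\qquad u_{t+1}(c,z)=z\chi_{t+1,c},$$
and set $F_T\equiv1$ and $u_1\equiv1$.

For $t<T$, action $(k,b)$ at $(c,z)$ earns 0 and leads to $(c',z')$. The cell $c'$ is uniform, and $z'$ is determined by
$$u_{t+1}(c',z')=bF_t(c,k).$$
At step $T$ the reward is $(1+b)/2$. This is a linear MDP with features $bx_{c,k}$ for $t<T$ and $be_1$ for $t=T$.

The policies $\pi^\pm$ choose $k$ uniformly. They play $b=\pm F_1(c,k)$ at step 1 and $b=u_t(s)F_t(c,k)$ afterwards. Under $\pi^\pm$ we have $u_t(S_t)=\pm1$ for all $t\ge2$. The two values are therefore 1 and 0, so $\Gamma=1$.

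*Step 2: only complete paths contribute.* Along a trajectory of the learned model, put $Y_t=b_tu_t(s_t)F_t(c_t,k_t)$. Importance sampling relative to uniform actions gives
$$\hat\Gamma=2\hat E\sum_{t=1}^TR_t\,Y_1\prod_{j=2}^t(1+Y_j).$$
Expand this into monomials $\prod_{j\in I}Y_j$ with $1\in I$.

Fix $j<T$. Flipping $\xi_j$ together with all the signs $\chi_{j+1,c}$ preserves both the prior and the MDP, so it preserves the posterior. It flips $Y_j$ and $Y_{j+1}$ and no other $Y$. A monomial therefore has posterior mean zero unless $I$ contains both or neither of $j$ and $j+1$, for every $j$. This leaves only $I=[T]$.

The choice of queries contributes no factor that depends on the secret to the likelihood. So the likelihood factors over the blocks, and the blocks are independent given $D$. Define
$$C_t=E[F_t(c_t,k_t)\,u_{t+1}(s_{t+1})\mid D].$$
Averaging over $b_T$ as in the proof of Lemma 3,
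$$E[\hat\Gamma\mid D]=\hat E\Big[2b_TR_T\prod_{t<T}b_tC_t\Big]\le\hat E\prod_{t<T}|C_t|\le1.\tag{7}$$

*Step 3: few paths are recorded.* Let $\mathcal E$ be the event that the cells returned by the queries are all distinct. Each returned cell is a fresh uniform draw, so $\Pr(\mathcal E^c)\le n^2/(2\Lambda)=1/8$.

On $\mathcal E$, each answer involves a different uniform sign $\chi_{t+1,c'}$, so $(J_t,\xi_t)$ keeps its prior law. If no step-$t$ query returned the cell $c_{t+1}$, then $C_t=0$. Otherwise exactly one did, say with cell and action bit $(c^*,k^*)$, and
$$|C_t|=|\langle x_{c_t,k_t},x_{c^*,k^*}\rangle|/d.$$

Call a path *recorded* if, for every $t<T$, this query exists and $(c^*,k^*)=(c_t,k_t)$. On any other path, the product $\prod_t|C_t|$ is at most $1/4$.

On a recorded path, $c_T$ determines $(c_{T-1},k_{T-1})$, and by induction it determines $(k_1,\dots,k_{T-1})$. There are at most $n$ possible values of $c_T$, whereas $(k_1,\dots,k_{T-1})$ is uniform under $\hat E$. Recorded paths thus have probability at most $n2^{1-T}\le1/8$.

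By (7), $E\hat\Gamma\le\frac14+\frac18+\frac18=\frac12$. Since $\Gamma=1$, one of the two policies has absolute bias at least $1/4$ for some secret. ∎

### E.2 Targeted estimators

At each step, choose at most $d+1$ pairs whose features span a simplex of maximal volume within the affine hull of all the features. By Cramer's rule, every feature has barycentric coordinates in $[-1,1]$ with respect to this simplex (Awerbuch & Kleinberg, 2008). Query each chosen pair $r$ times.

Given $\pi_e$, proceed backward in time from $\hat V_{T+1}=0$. Let $\hat Q_t$ be the affine interpolation of the sample means of $R_t+\hat V_{t+1}(S_{t+1})$ at the chosen pairs, clipped to $[0,T-t+1]$. Let $\hat V_t$ be its average under $\pi_e$.

The true conditional mean of $R_t+\hat V_{t+1}(S_{t+1})$ is affine in the features and lies in the clipping interval. So step $t$ increases the sup-norm error by at most the sum of $d+1$ absolute sampling errors. Each has mean at most $T/\sqrt r$, because $\hat V_{t+1}$ is independent of the step-$t$ samples. Summing over $t$ bounds the expected error of $\hat V_1(s_1)$ by $(d+1)T^2/\sqrt r$. The scalar adjustment of Section 3.1 realizes this estimate as the value of $\pi_e$ in a model. ∎
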